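\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\av}{\mathbf{a}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zerov}{\mathbf{0}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Km}{\mathbf{K}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Rc}{{\mathcal R}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\Scc}{{{\mathcal S}^c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Direct Proof of Perfect Reconstruction of Random Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

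\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of a theorem of Gadde and Ortega: a graph signal drawn
from a Gaussian random field (GRF) with bandlimited covariance is recovered
without error by least squares from its samples on a uniqueness set. We first
note that such a signal is almost surely bandlimited. It then fits its own
samples exactly, and no other bandlimited signal does. The proof uses no
conditioning, matrix inverse, rank or trace, and it does not need the signal to
be Gaussian. We also give short proofs of the two accompanying results, which
identify the reconstruction with MAP inference and relate the cut-off frequency
to the predictive covariance.
\end{abstract}

\noindent\textbf{Index Terms:} Graph signal processing, Uniqueness set, Least
squares, Gaussian random field

\section{Introduction}

A graph signal assigns a number to each node of a network. Sampling theory asks
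when such a signal can be recovered from its values on some of the nodes. The
usual assumption is that the signal is bandlimited, which means that it is a
combination of the first few eigenvectors of the graph Laplacian. A set of nodes
whose values distinguish all such signals is called a uniqueness
set~\cite{Pesenson,Anis14}.

Gadde and Ortega~\cite{GO} connected this theory to inference on a Gaussian
random field (GRF). Their main theorem~\cite[Theorem~2]{GO} concerns a GRF whose
covariance has been truncated to the low frequencies. It states that least
squares reconstruction from a uniqueness set makes no error on a signal drawn
from this field. Their proof has four steps: 1.~It invokes the formulas for
conditioning a singular Gaussian vector. 2.~It factors the pseudo-inverse of a
product of three matrices to identify the reconstruction with the maximum a
posteriori (MAP) estimate. 3.~It writes the mean squared error as the trace of
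the predictive covariance. 4.~It shows by a block matrix calculation that this
covariance vanishes.

The contribution of this paper is a proof which needs none of these steps. It
rests on one variance identity and on the definitions of a least squares fit and
of a uniqueness set. The same identity gives the equivalence with MAP
inference~\cite[Lemma~1]{GO} without evaluating a pseudo-inverse. We also prove
the statement on sampling set selection~\cite[Proposition~1]{GO}, so that every
result proved in~\cite{GO} is covered. The ingredients are standard.
Section~\ref{sec:related} credits them and compares the proof with other
arguments, including a folklore one over which the saving is small.

\section{Sampling of Bandlimited Graph Signals}

\subsection{Preliminaries and Notation}

Let $G$ be an undirected graph with positive edge weights, node set
$\Vc=\{1,\dots,N\}$ and Laplacian $\Lm$. The matrix $\Lm$ is symmetric and
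positive semi-definite. We write $\lambda_1\le\dots\le\lambda_N$ for its
eigenvalues and $\uv^1,\dots,\uv^N$ for a corresponding orthonormal basis of
eigenvectors, which form the columns of $\Um$. For $\Sc\subseteq\Vc$, put
$\Scc=\Vc\setminus\Sc$. Sets used as subscripts select entries of a vector, or
rows and columns of a matrix, and $\Am_\Sc$ stands for $\Am_{\Sc\Sc}$. The
Moore--Penrose pseudo-inverse of $\Am$ is $\Am^+$.

Fix a bandwidth $\omega>0$ and let $\Rc=\{1,\dots,r\}$ index the eigenvalues
below $\omega$. The bandlimited signals are the elements of\footnote{If $\omega$
is itself an eigenvalue, it does not matter whether it is counted in the band.
The proofs work for every $r$, and a uniqueness set for a space is also one for
each of its subspaces.}
\[
PW_\omega(G)=\operatorname{span}\{\uv^1,\dots,\uv^r\}.
\]

\subsection{Uniqueness Sets and Bandlimited Reconstruction}

A set $\Sc$ is a \emph{uniqueness set} for $PW_\omega(G)$ if any two bandlimited
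signals which agree on $\Sc$ are equal~\cite{Pesenson}. Given values $\yv$ on
such a set, the \emph{bandlimited reconstruction} is the least squares fit
\begin{equation}
\hat\fv=\operatorname*{arg\,min}_{\gv\in PW_\omega(G)}\|\yv-\gv_\Sc\|.
\label{eq:ls}
\end{equation}
These two definitions are all the sampling theory that the main proof uses.

For completeness, we check that \eqref{eq:ls} agrees with the closed form of the
least squares solution used in~\cite{GO}. A bandlimited $\gv$ attains the
minimum exactly when $\gv_\Sc$ is the orthogonal projection of $\yv$ onto the
span of $\uv^1_\Sc,\dots,\uv^r_\Sc$, that is, when it satisfies the normal
equations
\begin{equation}
\ip{\yv-\gv_\Sc}{\uv^i_\Sc}=0,\qquad i=1,\dots,r.
\label{eq:normal}
\end{equation}
Since $\Sc$ is a uniqueness set, there is exactly one such $\gv$. With
$\gv=\Um_{\Vc\Rc}\av$, the equations become the square system
$\Um_{\Sc\Rc}^\top\Um_{\Sc\Rc}\av=\Um_{\Sc\Rc}^\top\yv$. Its solution is unique,
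so its matrix is invertible and
$\hat\fv_\Scc=\Um_{\Scc\Rc}(\Um_{\Sc\Rc}^\top\Um_{\Sc\Rc})^{-1}
\Um_{\Sc\Rc}^\top\yv$. This is equation~(5) of~\cite{GO}.

\section{Random Model for Graph Signals}

The GRF of~\cite{GO} is the zero-mean Gaussian vector with covariance
$\Km=(\Lm+\delta\Id)^{-1}$, where $\delta>0$. Its low rank version is the
zero-mean Gaussian vector with covariance
\begin{equation}
\hat\Km=\sum_{i=1}^r\sigma_i\,\uv^i(\uv^i)^\top,
\label{eq:Khat}
\end{equation}
where $\sigma_i=1/(\lambda_i+\delta)$. We allow any positive numbers $\sigma_i$.
If $\fv$ is a zero-mean random vector with covariance $\hat\Km$, Gaussian or
not, then for every fixed $\xv\in\mathbb{R}^N$,
\begin{equation}
\E\big[\ip{\xv}{\fv}^2\big]
=\xv^\top\hat\Km\xv
=\sum_{i=1}^r\sigma_i\ip{\xv}{\uv^i}^2.
\label{eq:var}
\end{equation}
The first equality holds because $\hat\Km=\E[\fv\fv^\top]$, and the second
follows from~\eqref{eq:Khat}.

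\section{Reconstruction and Inference over GRF}

\subsection{Perfect Bandlimited Reconstruction}

The following theorem contains \cite[Theorem~2]{GO}, which is the case of a
Gaussian signal with $\sigma_i=1/(\lambda_i+\delta)$. As in that paper's proof,
equality of random vectors means equality with probability one.

\begin{theorem}\label{th:main}
Suppose that $\fv$ has mean zero and covariance $\hat\Km$, and that $\Sc$ is a
uniqueness set for $PW_\omega(G)$. Then, with probability one, the bandlimited
reconstruction $\hat\fv$ from $\yv=\fv_\Sc$ equals $\fv$. In particular,
$\|\fv_\Scc-\hat\fv_\Scc\|=0$.
\end{theorem}

The only probabilistic step is the following standard observation.

\begin{lemma}\label{lem:band}
If $\fv$ has mean zero and covariance $\hat\Km$, then $\fv\in PW_\omega(G)$ with
probability one.
\end{lemma}

\begin{proof}
For $j>r$, taking $\xv=\uv^j$ in \eqref{eq:var} gives
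$\E[\ip{\uv^j}{\fv}^2]=0$. Hence these finitely many coefficients of $\fv$ all
vanish with probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
With probability one, $\fv$ is itself a candidate in \eqref{eq:ls}, and its
residual is zero. The minimizer therefore has zero residual too, so the
bandlimited signals $\hat\fv$ and $\fv$ agree on the uniqueness set $\Sc$. Hence
they are equal.
\end{proof}

\subsection{MAP Inference as a Least Squares Fit}

For the GRF with covariance $\hat\Km$, Theorem~\ref{th:main} shows that the
conditional distribution of $\fv_\Scc$ given $\fv_\Sc$ is a point mass at
$\hat\fv_\Scc$. So the reconstruction is the MAP estimate, and the predictive
covariance is zero. The two facts from which~\cite{GO} derives the theorem are
thus consequences of it.

The calculation in \cite[Lemma~1]{GO} gives slightly more. There the MAP
estimate is given by the formula $\hat\Km_{\Scc\Sc}(\hat\Km_\Sc)^+\yv$, which
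makes sense even when no bandlimited signal takes the values $\yv$ on $\Sc$.
Identity~\eqref{eq:var} covers this case as well.

\begin{proposition}\label{pr:map}
Suppose that $\Sc$ is a uniqueness set for $PW_\omega(G)$. For every
$\yv\in\mathbb{R}^{|\Sc|}$, the reconstruction \eqref{eq:ls} satisfies
$\hat\fv_\Scc=\hat\Km_{\Scc\Sc}(\hat\Km_\Sc)^+\yv$.
\end{proposition}

\begin{proof}
Put $\gv=\hat\Km_{\Vc\Sc}(\hat\Km_\Sc)^+\yv$. This signal is bandlimited because
every column of $\hat\Km$ is. For any matrix $\Am$, the product $\Am\Am^+$ is
the orthogonal projector onto the range of $\Am$. The residual
$\ev=\yv-\gv_\Sc$ is therefore orthogonal to the range of $\hat\Km_\Sc$.
Applying \eqref{eq:var} to $\ev$, extended by zero on $\Scc$, we get
\[
0=\ev^\top\hat\Km_\Sc\ev=\sum_{i=1}^r\sigma_i\ip{\ev}{\uv^i_\Sc}^2 .
\]
Every term must vanish, which is \eqref{eq:normal}. Hence $\gv=\hat\fv$.
\end{proof}

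\subsection{Cut-off Frequency and Predictive Covariance}

The remaining result of~\cite{GO} concerns the full rank field. It involves the
estimates
\[
\Omega_k(\Sc)=\big(\lambda_{\min}[(\Lm^k)_\Scc]\big)^{1/k},\qquad k=1,2,\dots,
\]
of the cut-off frequency of $\Sc$, introduced in~\cite{Anis14}. The case $k=1$
of the next statement is \cite[Proposition~1]{GO}. We replace the block
inversion used there with the textbook method of reading a conditional
covariance off the density~\cite{RueHeld}.

\begin{proposition}\label{pr:cutoff}
Let $\fv$ be a zero-mean Gaussian vector with covariance
$(\Lm^k+\delta\Id)^{-1}$. For $0<|\Sc|<N$, let $\Km_{\Scc|\Sc}$ be the
conditional covariance of $\fv_\Scc$ given $\fv_\Sc$. Then
\[
\lambda_{\max}[\Km_{\Scc|\Sc}]=\frac{1}{\Omega_k(\Sc)^k+\delta}.
\]
Thus, among the sets of a given size, those which maximize $\Omega_k(\Sc)$ are
exactly those which minimize $\lambda_{\max}[\Km_{\Scc|\Sc}]$.
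\end{proposition}

\begin{proof}
Put $\Qm=\Lm^k+\delta\Id$, so that the density of $\fv$ is proportional to
$\exp(-\frac12\fv^\top\Qm\fv)$. With $\fv_\Sc=\yv$ fixed, this is proportional,
as a function of $\xv=\fv_\Scc$, to
\[
\exp\big(-\tfrac12\xv^\top\Qm_\Scc\xv-\xv^\top\Qm_{\Scc\Sc}\yv\big).
\]
After normalization, this is a Gaussian density with covariance
$(\Qm_\Scc)^{-1}$. The smallest eigenvalue of
$\Qm_\Scc=(\Lm^k)_\Scc+\delta\Id$ is $\Omega_k(\Sc)^k+\delta$, and taking its
reciprocal gives the formula.
\end{proof}

\section{Related Work}
\label{sec:related}

Several arguments for perfect reconstruction of random graph signals have
appeared since~\cite{GO}. The closest published one that we know is due to
Sripathmanathan, Dong and Bronstein~\cite[eq.~(9) and Lemma~2]{SDB}. For
$\sigma_1=\dots=\sigma_r=1$, they expand the mean squared error as a trace and
use a pseudo-inverse projector to show that, without noise, it equals
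$r-\operatorname{rank}\Um_{\Sc\Rc}$. Together with the rank criterion for
uniqueness sets~\cite[Corollary~1]{Anis16}, this gives zero error. Their formula
applies to every sampling set, but Theorem~\ref{th:main} does not require the
error to be computed. Rompelberg and Schaub~\cite[Section~II-B]{RS} obtain a
vanishing posterior covariance through a double limit of nonsingular Gaussian
models. Our proof takes no limits.

There is also a folklore route. One writes a signal with covariance $\hat\Km$ as
$\Um_{\Vc\Rc}\av$, shows that $\Um_{\Sc\Rc}$ has full column rank, and
substitutes into the closed form of the reconstruction, as in the deterministic
theory~\cite{Anis16}. Its first step is Lemma~\ref{lem:band}, an instance of the
classical fact that a centered random vector lies in the range of its
covariance. Our proof shares that step and replaces the other two with the
familiar remark that an exact fit is a best fit. The saving over this route is
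small, and we claim no new principle. It comes from working with the
minimization \eqref{eq:ls}, and it disappears if the closed form is taken as the
definition.

The link between Bayesian and least squares reconstruction has also been
revisited. Hara, Tanaka and Eldar~\cite[Section~V-A]{HTE} reduce the graph
Wiener filter to subspace reconstruction by cancelling invertible factors, which
in our setting requires $|\Sc|=r$. Romero, Ma and
Giannakis~\cite[Proposition~1]{RMG} obtain the least squares estimator within
the framework of kernel regression. The fact that a pseudo-inverse predictor
projects the data onto the range of the covariance of the samples is known in
kriging; see Mohammadi et al.~\cite{Mohammadi}. The proof of
Proposition~\ref{pr:map} combines this fact with \eqref{eq:var}, and it applies
to uniqueness sets of any size.

\section{Conclusion}

We proved the perfect reconstruction theorem of Gadde and Ortega from the
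definitions and a single variance identity. The same identity shows that the MAP
estimate satisfies the normal equations of bandlimited reconstruction. Neither
argument depends on the values of the nonzero eigenvalues of the covariance.
Perfect reconstruction also holds for every zero-mean distribution with this
covariance, so this part of the theory extends to the non-Gaussian models
suggested in~\cite{GO}.

\begin{thebibliography}{10}

\bibitem{Pesenson}
I.~Pesenson, ``Sampling in Paley--Wiener spaces on combinatorial graphs,''
\emph{Trans. Amer. Math. Soc.}, vol.~360, no.~10, pp.~5603--5627, 2008.

\bibitem{Anis14}
A.~Anis, A.~Gadde, and A.~Ortega, ``Towards a sampling theorem for signals on
arbitrary graphs,'' in \emph{Proc. IEEE ICASSP}, 2014, pp.~3864--3868.

\bibitem{GO}
A.~Gadde and A.~Ortega, ``A probabilistic interpretation of sampling theory of
graph signals,'' in \emph{Proc. IEEE ICASSP}, 2015, pp.~3257--3261.
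arXiv:1503.06629.

\bibitem{RueHeld}
H.~Rue and L.~Held, \emph{Gaussian Markov Random Fields: Theory and
Applications}, Chapman \& Hall/CRC, 2005, Chapter~2.

\bibitem{SDB}
B.~Sripathmanathan, X.~Dong, and M.~Bronstein, ``On the impact of sample size in
reconstructing graph signals,'' arXiv:2307.00336, 2023.

\bibitem{Anis16}
A.~Anis, A.~Gadde, and A.~Ortega, ``Efficient sampling set selection for
bandlimited graph signals using graph spectral proxies,'' \emph{IEEE Trans.
Signal Process.}, vol.~64, no.~14, pp.~3775--3789, 2016. arXiv:1510.00297.

\bibitem{RS}
L.~Rompelberg and M.~T. Schaub, ``A Bayesian perspective on uncertainty
quantification for estimated graph signals,'' arXiv:2502.12971, 2025.

\bibitem{HTE}
J.~Hara, Y.~Tanaka, and Y.~C. Eldar, ``Graph signal sampling under stochastic
priors,'' arXiv:2206.00382, 2022.

\bibitem{RMG}
D.~Romero, M.~Ma, and G.~B. Giannakis, ``Kernel-based reconstruction of graph
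signals,'' arXiv:1605.07174, 2016.

\bibitem{Mohammadi}
H.~Mohammadi, R.~Le~Riche, N.~Durrande, E.~Touboul, and X.~Bay, ``An analytic
comparison of regularization methods for Gaussian processes,'' preprint, 2016.

\end{thebibliography}

\end{document}
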